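# Fast Stabilization and Last-Iterate Convergence by Optimism Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-based reinforcement learning (RL) along one trajectory of an unknown and possibly unstable system, with no stabilizing controller to start from. Existing agents that certify stabilization in finite time inject excitation until the model is identified. We show that neither excitation nor identification is needed. Our agent is optimistic and obeys one extra rule: its estimate of the optimal cost never decreases. With high probability, the policy it deploys at *every* time $t$ is within squared distance $\tilde O(t^{-1/2})$ of the optimal policy. This holds for arbitrary classes of stabilizable systems that are linear in known, possibly nonlinear, features and whose advantage functions grow quadratically. For linear quadratic regulators with arbitrary prior knowledge, every controller deployed after a polynomial time is stabilizing. Without the extra rule, optimism can destabilize the system infinitely often, however long the initial exploration phase. For linear systems with no prior structure the rule can be dropped, and the excess cost of the current controller is $\tilde O(d\sqrt{n/t})$ for $n$ states and $d$ inputs.

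## 1 INTRODUCTION

An agent that controls an unknown system from scratch must keep its cumulative cost low. It must also reach a point after which its policies can be trusted. Lale et al. (2022) made this second goal, *fast stabilization*, central to learning the linear quadratic regulator (LQR). We ask what it takes to achieve it.

**Stabilization through identification:** The StabL algorithm of Lale et al. follows the principle of optimism in the face of uncertainty (OFU) and adds isotropic input noise during an initial phase. The noise shrinks the confidence set in every direction, until every model left in it has a safe controller. The authors argue that optimism alone explores too little for this purpose. Other methods that certify stabilization also excite the system first (Table 1).

**What regret does not control:** A regret bound limits the number of poor policies, but not the times at which they are played. For optimistic agents the distinction matters, since an attractive wrong model can be tried very late. In bandits, Liu et al. (2024) show that optimistic algorithms can fail to have a near-optimal guarantee for each individual round. In control, such a late trial can destabilize a plant that has been running well.

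**Beyond linear dynamics:** In a nonlinear system, input noise need not excite all features, so identification of the whole model may be out of reach. Lale et al. name general systems as a future direction. It calls for an argument that does not pass through identification.

*Table 1: Comparison with prior works. A warm start is a given stabilizing controller or accurate model.*

| Work | Dynamics | Warm start | Injected excitation | Stabilization time |
|---|---|---|---|---|
| Abbasi-Yadkori and Szepesvári (2011) | Linear, controllable, contractive | No | No | No bound |
| Simchowitz and Foster (2020) | Linear | Yes | Yes | Given by warm start |
| Abeille and Lazaric (2020); Bartos et al. (2026) | Linear | Yes | No | Given by warm start |
| Chen and Hazan (2021) | Linear, controllable | No | Yes | Polynomial |
| Lale et al. (2022); Kargin et al. (2022) | Linear, stabilizable | No | Yes | Polynomial |
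| **This work** | Linear, stabilizable; nonlinear as in Theorem 4.2 | **No** | **No** | **Polynomial** |

### Contributions:

We introduce **Mon**otone **O**ptimism (MonO), a deterministic agent that does not need to know the horizon.

**1)** We prove a last-iterate guarantee for MonO in linear and nonlinear systems. At every time $t$, all models that the agent still entertains have optimal policies within squared distance $\tilde O(t^{-1/2})$ of the true optimal policy (Theorem 4.1). We assume no persistence of excitation, identifiability or convexity of the model class, and no bound on the complexity of its policies.

**2)** We deduce fast stabilization (Theorem 4.2). In the LQR, for any prior set of uniformly stabilizable models, after a polynomial time the current controller stabilizes every surviving model, and this remains true forever (Corollary 4.1). The regret is $\tilde O(\sqrt T)$ (Theorem 4.3).

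**3)** We show that early exploration cannot replace the monotone rule. For every open-loop unstable LQR, there is a prior set of two models on which StabL, with any finite exploration phase, destabilizes the plant infinitely often (Theorem 5.1). With no prior structure, neither device is needed (Theorem 5.2).

The mechanism is as follows. Suppose an optimistic policy $\pi$ runs for a long time without producing much information. Then every plausible model predicts nearly the same cost for $\pi$, namely the optimistic value. By the monotone rule, no model accepted later has a lower optimal cost. So $\pi$ is nearly optimal in *every* such model. In a bandit, a model can have a second good arm far from the first. Under quadratic growth it cannot, so every later policy is close to $\pi$.

## 2 PRELIMINARIES

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. We write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line. All functions and selections are measurable.

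Consider the system
$$x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t,\qquad x_0=0,$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^d$ and independent noise $w_t\sim\mathcal N(0,I)$. The feature map $\phi$ takes values in $\mathbb R^p$, and we pad it with zeros so that $p\ge n$. The agent knows $\phi$, a cost $c(x,u)\ge\|x\|^2$, a bound $S\ge\|\Theta_*\|$, and a set $\mathcal S$ containing $\Theta_*$.

Fix $\delta\in(0,1)$. The agent also knows a number $N\ge\max\{12+S,\,p,\,d,\,\log(1/\delta)\}$ for which the next two assumptions hold.

**Assumption 2.1 (Features).** $\|\phi(x,0)\|\le N\langle x\rangle$ and $\|\phi(x,u)-\phi(x,u')\|\le N\|u-u'\|$.

**Assumption 2.2 (Stabilizable models with quadratic growth).** Each $\Theta\in\mathcal S$ has an optimal average cost $J(\Theta)\in[0,N]$, a bias function $h_\Theta\ge0$ and a policy $\pi_\Theta$ such that
$$h_\Theta(0)\le N,\qquad |h_\Theta(x)-h_\Theta(y)|\le N(\langle x\rangle+\langle y\rangle)\|x-y\|,\qquad \|\pi_\Theta(x)\|\le N\langle x\rangle .$$
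With $\bar h_\Theta(m)=\mathbb E\,h_\Theta(m+w)$, the advantage
$$\mathcal A_\Theta(x,u)=c(x,u)+\bar h_\Theta(\Theta\phi(x,u))-h_\Theta(x)-J(\Theta)$$
satisfies
$$\mathcal A_\Theta(x,\pi_\Theta(x))=0,\qquad \mathcal A_\Theta(x,u)\ge\|u-\pi_\Theta(x)\|^2/N. \tag{1}$$
The set $\mathcal S$ is closed, and $J$ is continuous on it.

Condition (1) is the Bellman equation with a quadratic margin. It concerns each model under its own policy only, so $\pi_\Theta$ may destabilize $\Theta_*$. The last sentence of the assumption only ensures that minima are attained. A subscript $*$ refers to $\Theta_*$, and the regret is $\mathrm{Reg}(T)=\sum_{t<T}(c(x_t,u_t)-J_*)$.

**Lemma 2.1 (Lyapunov functions).** For $\Theta\in\mathcal S$, the function $U_\Theta=(h_\Theta+J(\Theta)+1)^{1/2}$ is $N$-Lipschitz and satisfies $\langle x\rangle\le U_\Theta(x)\le N(1+\|x\|)$. For all $x$ and $v$,
$$U_\Theta\big(\Theta\phi(x,\pi_\Theta(x))+v\big)\le\Big(1-\frac1{4N^2}\Big)U_\Theta(x)+N^2+N\|v\|. \tag{2}$$

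**Lemma 2.2 (The optimal closed loop).** The transition kernel $\mathsf P_*$ of the true system under $\pi_*$ has a unique stationary law $\mu_*$, and $\|U_*\|_{L^q(\mu_*)}\le N^5\sqrt q$ for $q\ge2$. There is a finite $H\ge2$ such that, for all $x$ and $j$,
$$\|\mathsf P_*^j(x,\cdot)-\mu_*\|_{TV}\le H\langle x\rangle e^{-j/H}.$$

The agent does not need to know $H$. We write $\|\cdot\|_{\mu_*}$ for the norm of $L^2(\mu_*)$. The next property is needed only to turn closeness in this norm into global stability.

**Definition 2.1 (Rigid policy class).** For $\nu\ge1$, the policy class is $\nu$-rigid if $\|\pi_\Theta(x)-\pi_*(x)\|^2\le\nu\langle x\rangle^2\|\pi_\Theta-\pi_*\|_{\mu_*}^2$ for all $x$ and all $\Theta\in\mathcal S$.

**The LQR:** Here $\phi=(x,u)$, $\Theta=[A\ B]$ and $c=x^\top Qx+u^\top Ru$, with $Q,R\succeq I$ and $\|R\|\le N$. Let $P(\Theta)$ be the Riccati solution and $K(\Theta)$ the optimal gain. Then
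$$J(\Theta)=\operatorname{Tr}P(\Theta),\qquad h_\Theta(x)=x^\top P(\Theta)x,\qquad \mathcal A_\Theta(x,u)=\|u-K(\Theta)x\|^2_{R+B^\top P(\Theta)B}.$$
Both assumptions therefore hold for *any* closed set $\mathcal S$ on which $J\le N$. The $(\kappa,\gamma)$-stabilizable systems of Lale et al. have polynomially bounded $J$ by their Lemma 2.1. One can take $H=2N$ and $\nu=1$ (Appendix A). We write $J(K;\Theta)$ for the average cost of the gain $K$ on the model $\Theta$.

**A nonlinear example:** Let $x_{t+1}=Ax_t+B(u_t+\Gamma\varphi(x_t))+w_t$, with $A,B,\Gamma$ all unknown, $\|\varphi(x)\|\le\langle x\rangle$ and $c=\|x\|^2$. Suppose that $B^\top B$ is bounded below, and that the parameters and the Riccati solution $P$ for zero input cost are bounded. Then $\pi_\Theta(x)=Kx-\Gamma\varphi(x)$ and $\mathcal A_\Theta=\|u-\pi_\Theta(x)\|^2_{B^\top PB}$. The assumptions hold with $N$ and $H$ polynomial in these bounds and the dimensions. The class is rigid if $(x,\varphi(x))$ has a nonsingular second moment under $\mu_*$, although the full regressor $(x,u,\varphi(x))$ is degenerate under every $\pi_\Theta$.

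## 3 MONO

### 3.1 Estimation with Clipped Data

The agent scales down large regressors, so that an early blow-up does not inflate its confidence radius. Set
$$L_t=\log\frac{N(t+1)}{\delta},\qquad \lambda_t=pL_t,\qquad \omega_t=N^{10}\sqrt{\lambda_t},\qquad \beta_t=(11+S)\sqrt{\lambda_t}.$$
Let $\phi_t=\phi(x_t,u_t)$, $a_t=\min\{1,\omega_t/\|\phi_t\|\}$ and $\psi_t=a_t\phi_t$. Define
$$V_t=\lambda_tI+\sum_{s<t}\psi_s\psi_s^\top,\qquad \hat\Theta_t=\Big(\sum_{s<t}a_sx_{s+1}\psi_s^\top\Big)V_t^{-1},\qquad \mathcal C_t=\{\Theta:\|(\Theta-\hat\Theta_t)V_t^{1/2}\|\le\beta_t\}.$$

### 3.2 Adaptive Control with Monotone Optimism

**Algorithm 1 (MonO).** Set $\underline J=0$. For $t=0,1,2,\dots$:

1. If $t=0$ or $\det V_t>2\det V_\tau$, perform an *update*:
   - let $\mathcal M_t=\{\Theta\in\mathcal S\cap\mathcal C_t: J(\Theta)\ge\underline J\}$;
   - choose $\tilde\Theta_t\in\arg\min_{\mathcal M_t}J$, keeping the previous model if $\mathcal M_t$ is empty;
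   - set $\underline J=J(\tilde\Theta_t)$ and $\tau=t$.
2. Otherwise let $\mathcal M_t=\mathcal M_{t-1}$ and $\tilde\Theta_t=\tilde\Theta_{t-1}$.
3. Play $u_t=\pi_{\tilde\Theta_t}(x_t)$ and observe $x_{t+1}$.

The constraint $J(\Theta)\ge\underline J$ is the *monotone rule*. It never removes the true model, because each optimistic value is a lower bound on $J_*$. We call the members of $\mathcal M_t$ *surviving* models. We write $\tau(t)$ for the last update time up to $t$, and call the period between two updates an *epoch*. Like StabL, the algorithm uses an oracle for the optimistic step.

## 4 THEORETICAL ANALYSIS

Assumptions 2.1 and 2.2 are in force throughout. When a time $t$ is fixed, $a\lesssim b$ means $a\le(NL_t)^Cb$.

### 4.1 Challenges of Learning without Excitation

With no injected noise, the confidence set can stay wide in some directions forever. For example, if $\mathcal S$ consists of LQRs with $A=0$, the input is always zero and $B$ is never learned. We therefore cannot argue that $\tilde\Theta_t$ approaches $\Theta_*$. Instead, we first bound the number of steps at which the agent is in trouble.

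**Lemma 4.1 (Confidence sets).** There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which, for all $t$, we have $\Theta_*\in\mathcal C_t\cap\mathcal M_t$, $J(\tilde\Theta_t)\le J_*$ and $\|w_t\|\le3\sqrt{\lambda_t}$.

Let $W_t=U_{\tilde\Theta_t}(x_t)$ and $r_t=N^6\sqrt{\lambda_t}$. Call step $t$ *regular* if $W_t\le r_t$ and $t+1$ is not an update time. This property is determined by $\mathcal F_t=\sigma(x_0,\dots,x_t)$.

**Lemma 4.2 (Bounded states).** Let $M=\exp(Cp\log^2N)$. On $\mathcal E$, for every $t$, we have $\|x_t\|\le W_t\le M\sqrt{L_t}$, and at most $b_t=(NL_t)^C$ of the steps $0,\dots,t$ are not regular.

Both lemmas are proved in Appendix B. They do not use the monotone rule, and they do not say *when* the irregular steps occur.

### 4.2 Benefits of Monotone Optimism

The following is our main result.

**Theorem 4.1 (Last-iterate convergence).** With probability at least $1-\delta$, simultaneously for all $t\ge1$ and all $\Theta\in\mathcal M_t$,
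$$\|\pi_\Theta-\pi_*\|_{\mu_*}^2\le\frac{(NL_t)^C\,H\log H}{\sqrt t}.$$
In particular, the bound holds for the policy deployed at time $t$.

The proof is in Appendix C. We find a past time from which a long run of regular steps was likely. We show that every surviving model assigns a small expected advantage to the actions of that run. A change of measure then moves this statement to $\mu_*$. Working with conditional expectations avoids any union bound over models.

**Theorem 4.2 (Fast stabilization).** Suppose the policy class is $\nu$-rigid, and let $T_0=\lceil(NH\nu)^C\rceil$. With probability at least $1-\delta$, for all $t\ge T_0$, all $\Theta\in\mathcal M_t$ and all $x,v$,
$$U_*\big(\Theta_*\phi(x,\pi_\Theta(x))+v\big)\le\Big(1-\frac1{8N^2}\Big)U_*(x)+N^2+N\|v\|. \tag{3}$$
Moreover, $\|x_t\|\le r_t$ for all $t\ge2T_0$.

Thus all policies deployed after $T_0$ share one global Lyapunov function on the true system. The time $T_0$ does not depend on a horizon.

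**Corollary 4.1 (LQR with arbitrary prior knowledge).** In the LQR, with probability at least $1-\delta$, the following holds for all $t\ge N^C$. The gain $K_t=K(\tilde\Theta_t)$ stabilizes every model in $\mathcal M_t$, including $\Theta_*$, and
$$J(K_t;\Theta_*)-J_*\le(NL_t)^C/\sqrt t .$$

The agent knows $\mathcal M_t$, so the first conclusion is a certificate that depends on the data alone.

### 4.3 Regret Upper Bound of MonO

**Theorem 4.3 (Regret).** With probability at least $1-\delta$, for all $T\ge1$,
$$\mathrm{Reg}(T)\le(NL_T)^C\big(\sqrt T+e^{Cp\log^2N}\big).$$

This needs neither rigidity nor a bound on $H$. An additive term exponential in the dimension is unavoidable even for linear systems (Chen and Hazan, 2021). Theorem 4.2, Corollary 4.1 and Theorem 4.3 are proved in Appendix D.

## 5 OPTIMISM WITHOUT THE MONOTONE RULE

We now specialize to the LQR. The first result shows that an exploration phase only postpones the return of a wrong model.

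**Theorem 5.1 (Early exploration does not suffice).** Let $\Theta_*$ be stabilizable, and let $A_*$ have spectral radius larger than one. Put $\Theta'=[A_*+B_*K_*\ \ 0]$. Run StabL (Lale et al., 2022, Algorithm 1) with prior set $\mathcal S=\{\Theta_*,\Theta'\}$ and any finite exploration length and dwell time. Almost surely, it deploys the destabilizing gain $K(\Theta')=0$ at infinitely many times.

This does not contradict the finite-horizon guarantee of Lale et al., whose exploration length grows with the horizon and whose prior set is different. On the same instance, MonO stops using the gain $0$ after a polynomial time.

When the prior set imposes no structure, the geometry of $\mathcal C_t$ takes the place of the monotone rule.

**Theorem 5.2 (Unstructured LQR).** Let $\Psi\ge\max\{12+S,\|P_*\|,\|R\|\}$ and $N=\max\{(n+d)\Psi,\log(1/\delta)\}$. Run Algorithm 1 with $\mathcal S=\{\Theta:J(\Theta)\le N\}$ and without the monotone rule. With probability at least $1-\delta$, for all $t\ge N^C$, the gain $K_t$ stabilizes $\Theta_*$ and
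$$J(K_t;\Theta_*)-J_*\le\Psi^C\,d\sqrt{n/t}\;L_t .$$

Summed over $t\le T$, this rate has the order $d\sqrt{nT}$ of the regret lower bound of Simchowitz and Foster (2020), up to logarithms and powers of $\Psi$. The proofs are in Appendices E and F.

## 6 RELATED WORK

**Finding a stabilizing controller:** The closest work is Lale et al. (2022), whose goal we adopt. Faradonbeh et al. (2019) stabilize with random gains, Chen and Hazan (2021) with large probing inputs, and Kargin et al. (2022) by adding input noise to Thompson sampling. Each of these analyses first obtains an accurate estimate of the whole model.

**Optimism in the LQR:** Campi and Kumar (1998) and Bittanti and Campi (2006) prove asymptotic optimality of the average cost. Abbasi-Yadkori and Szepesvári (2011) prove $\tilde O(\sqrt T)$ regret. We use their determinant-doubling rule, and the proof of Theorem 4.3 follows their regret decomposition. Cohen et al. (2019), Abeille and Lazaric (2020) and Bartos et al. (2026) give efficient optimistic methods that start from an accurate estimate.

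**Guarantees for individual policies:** Uniform-PAC bounds and policy certificates (Dann et al., 2017, 2019) control the number or the total cost of poor episodes. Liu et al. (2024) introduce uniform last-iterate guarantees and attain them by elimination methods. Keeping optimistic values monotone is a known device in tabular RL (Azar et al., 2017). To our knowledge, its use together with quadratic growth to obtain last-iterate convergence is new.

**Nonlinear systems:** Our feature model is that of Kakade et al. (2020), who assume resets and also use a Gaussian change of measure. On one trajectory, Sukhija et al. (2024) impose a stability condition on the policies considered, and Muehlebach et al. (2025) add excitation. Normalizing large regressors is classical in adaptive control (Goodwin and Sin, 1984).

## 7 CONCLUSION

An optimistic agent that remembers its best lower bound on the optimal cost finds the optimal policy without having to find the model. This gives last-iterate convergence in linear and nonlinear systems, and stabilization in polynomial time for rigid policy classes.

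The results have limits. We assume Gaussian noise, which is narrower than the noise model of Lale et al. We rely on an optimization oracle, do not optimize the exponents $C$, and report no experiments. For nonlinear systems, (1) is an assumption, the mixing constant $H$ can be large, and without rigidity we do not claim that a frozen policy is globally stabilizing.

# Supplementary Material

Appendix A establishes properties of the models. Appendix B treats the confidence sets and the state. Appendix C proves the main theorem, and Appendix D proves the stabilization and regret bounds. Appendices E and F prove the results of Section 5.

Several events below fail with probability at most $e^{-2L_t}$ for a given $t$. Each such family costs at most $\sum_te^{-2L_t}\le\delta/20$ in total.

## A STABILIZABILITY OF THE MODELS

**Proof of Lemma 2.1.** Drop the subscript $\Theta$ and put $m=\Theta\phi(x,\pi(x))$. By (1),
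$$h(x)+J=c(x,\pi(x))+\bar h(m)\ge\|x\|^2,$$
so $U(x)\ge\langle x\rangle$. Hence
$$|U(x)-U(y)|=\frac{|h(x)-h(y)|}{U(x)+U(y)}\le N\|x-y\|.$$
Since $U(0)\le\sqrt{2N+1}\le N$, the upper bound on $U$ follows. It gives $\langle x\rangle^2\ge U(x)^2/(2N^2)$. By (1) again,
$$\mathbb E\,U(m+w)^2=U(x)^2+J-c(x,\pi(x))\le\Big(1-\frac1{2N^2}\Big)U(x)^2+N+1 .$$
Now use $U(m+v)\le\mathbb E\,U(m+w)+N\sqrt n+N\|v\|$, Jensen's inequality and $\sqrt{N+1}+N\sqrt n\le N^2$. ∎

**Proof of Lemma 2.2.** By (2), $\mathsf P_*$ satisfies a geometric drift condition for $U_*$. On each sublevel set of $U_*$, the laws $\mathsf P_*(x,\cdot)$ are Gaussian with identity covariance and bounded means, so they dominate a common nonzero measure. These are the hypotheses of Harris' theorem (Hairer and Mattingly, 2011). It gives a unique stationary law and geometric convergence in total variation, with a prefactor proportional to $1+U_*(x)$. Hence $H$ exists.

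Iterate (2) from $x=0$ with $v=w_j$. Since $\|w\|$ has $L^q$ norm at most $\sqrt{nq}$, Minkowski's inequality bounds the $L^q$ norm of $U_*(x_j)$ by $N+4N^2(N^2+N\sqrt{nq})\le N^5\sqrt q$. The bound passes to the limit $\mu_*$. ∎

**The constants $H$ and $\nu$ in the LQR.** Let $F_*=A_*+B_*K_*$. From $F_*^\top P_*F_*\preceq P_*-I$ we get $\|F_*^j\|\le\sqrt N e^{-j/(2N)}$. Also $\mu_*=\mathcal N(0,\Sigma_*)$, with $\Sigma_*\succeq I$ and $\operatorname{Tr}\Sigma_*\le J_*\le N$.

For $j\ge1$, the laws $\mathsf P_*^j(x,\cdot)$ and $\mathsf P_*^j(x',\cdot)$ are Gaussian with the same covariance, which is at least $I$. Their total variation distance is thus at most $\|F_*^j(x-x')\|/2$. Averaging over $x'\sim\mu_*$ gives $H=2N$. Finally, $\|\pi_\Theta-\pi_*\|^2_{\mu_*}\ge\|K(\Theta)-K_*\|_F^2$, so $\nu=1$.

For a stable matrix $F$, let $P(K,F)=\sum_j(F^j)^\top(Q+K^\top RK)F^j$, so that $J(K;\Theta)=\operatorname{Tr}P(K,A+BK)$. Let $\|\cdot\|_{(d)}$ be the Euclidean norm of the $d$ largest singular values. It is a unitarily invariant norm, and it equals $\|\cdot\|_F$ on matrices of rank at most $d$.

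**Lemma A.1 (LQR facts).** Let $\kappa\ge2$.

(a) Suppose $P=P(K,F)$ has $\|P\|\le\kappa$, and let $F'=F+E$ with $\|E\|\le\kappa^{-3/2}/4$. Then $\sum_j\|F'^j\|^2\le4\kappa^2$, and $P'=P(K,F')$ satisfies
$$\|P'-P\|_{(d)}+\|P'F'-PF\|_{(d)}\le\kappa^C\|E\|_{(d)},\qquad|\operatorname{Tr}(P'-P)|\le\kappa^C\|E\|_* .$$

(b) Suppose $F=A+BK$ is stable. Put $\Delta=K-K(\Theta)$ and $\Sigma=\sum_jF^j(F^j)^\top$. Then
$$J(K;\Theta)-J(\Theta)=\operatorname{Tr}\big(\Sigma\Delta^\top(R+B^\top P(\Theta)B)\Delta\big)\ge\|\Delta\|_F^2 .$$

(c) In (b), suppose also that $\|P(K,F)\|,\|B\|,\|R\|\le\kappa$, and put $G=RK+B^\top P(K,F)F$. Then
$$\kappa^{-C}\|G\|_F^2\le J(K;\Theta)-J(\Theta)\le\kappa^C\|G\|_F^2 .$$

*Proof.* (a) In the norm $\|x\|_P$, the matrix $F$ has norm at most $1-1/(2\kappa)$ and $E$ has norm at most $1/(4\kappa)$. Hence $\|F'^j\|^2\le\kappa(1-1/(4\kappa))^{2j}$. The other claims follow from
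$$P'-P=\sum_j(F'^j)^\top(F^\top PE+E^\top PF+E^\top PE)F'^j .$$

(b) Average $\mathcal A_\Theta(x,Kx)$ over the stationary law $\mathcal N(0,\Sigma)$.

(c) The gradient domination lemma of Fazel et al. (2018) states that
$$\frac{\|G\|_F^2}{\|R+B^\top P(K,F)B\|}\le J(K;\Theta)-J(\Theta)\le\frac{\|\Sigma(\Theta)\|}{\sigma_{\min}(R)}\|G\|_F^2,$$
where $\Sigma(\Theta)$ is the stationary covariance under $K(\Theta)$. Since $P(\Theta)\preceq P(K,F)$, part (a) gives $\|\Sigma(\Theta)\|\le4\kappa^2$. ∎

## B CONFIDENCE SETS AND BOUNDEDNESS OF STATES

**Proof of Lemma 4.1.** We have
$$(\hat\Theta_t-\Theta_*)V_t^{1/2}=\Big(\sum_{s<t}a_sw_s\psi_s^\top\Big)V_t^{-1/2}-\lambda_t\Theta_*V_t^{-1/2}.$$
The last term has norm at most $S\sqrt{\lambda_t}$.

Let $V'_t=I+\sum_{s<t}\psi_s\psi_s^\top\preceq V_t$. For a fixed unit vector $v$, the variable $a_sv^\top w_s$ is conditionally $1$-sub-Gaussian. The self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári (2011) gives, with probability $1-\delta'$ and for all $t$,
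$$\Big\|\sum_{s<t}a_s(v^\top w_s)\psi_s\Big\|^2_{(V'_t)^{-1}}\le\log\det V'_t+2\log(1/\delta').$$
Clipping ensures that
$$\|V_t\|\le\lambda_t(1+tN^{20})\le e^{22L_t}. \tag{4}$$
With $\delta'=5^{-n-1}\delta$, the self-normalized bound is therefore at most $26\lambda_t$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^n$ points. Since $2\sqrt{26}\le11$, we get $\Theta_*\in\mathcal C_t$ for all $t$, except with probability $\delta/5$.

Gaussian concentration gives $\|w_t\|\le\sqrt n+2\sqrt{L_t}\le3\sqrt{\lambda_t}$, except with probability $e^{-2L_t}$. Finally, if $\underline J\le J_*$ before an update, then $\Theta_*$ is feasible, so $\underline J\le J_*$ after it. Induction completes the proof. ∎

We record three deterministic facts about the algorithm.

**(F1)** If $t+1$ is not an update time, then $V_{t+1}\preceq2V_{\tau(t)}$. This holds because $V_{t+1}\succeq V_{\tau(t)}$ and the ratio of their determinants is at most two.

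**(F2)** An interval $(s,s+m]$ contains at most $Cp\log(N(m+1))$ updates. Indeed, $\lambda_{s+m}\le(1+m)\lambda_s$ and $V_s\succeq\lambda_sI$, so $V_{s+m}\preceq(1+m)(1+mN^{20})V_s$. The determinant more than doubles between consecutive updates.

**(F3)** We always have $\|\phi_t\|\le2N^2W_t$, so regular steps are not clipped. If the steps $s,\dots,s'-1$ are regular, they use one model, and (F1) gives
$$\sum_{j=s}^{s'-1}\|\phi_j\|^2_{V_{\tau(s)}^{-1}}\le2\sum_{j=s}^{s'-1}\|\psi_j\|^2_{V_{s'}^{-1}}\le2p .$$

**Proof of Lemma 4.2.** Work on $\mathcal E$. Suppose first that $t+1$ is not an update time. By (F1), $\|\psi_t\|^2_{V_{\tau(t)}^{-1}}\le2$. Both $\Theta_*$ and $\tilde\Theta_t$ lie in $\mathcal C_{\tau(t)}$, so
$$\|(\Theta_*-\tilde\Theta_t)\phi_t\|\le3\beta_t\Big(1+\frac{\|\phi_t\|}{\omega_t}\Big)\le3N\sqrt{\lambda_t}+6N^{-7}W_t .$$
Apply (2) to $\tilde\Theta_t$ with $v=w_t+(\Theta_*-\tilde\Theta_t)\phi_t$. With $\gamma=1/(16N^2)$, we obtain
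$$W_{t+1}\le(1-2\gamma)W_t+5N^2\sqrt{\lambda_t}\le(1-\gamma)\max\{W_t,r_t\}. \tag{5}$$
If instead $t+1$ is an update time, then
$$W_{t+1}\le N(1+\|x_{t+1}\|)\le N(1+2N^3W_t+3\sqrt{\lambda_t})\le N^5\max\{W_t,r_t\}.$$

Put $\zeta_t=\log\max\{1,W_t/r_t\}$, so that $\zeta_0=0$. Since $r_t$ is nondecreasing, $\zeta_{t+1}\le\zeta_t+5\log N$ when $t+1$ is an update time, and $\zeta_{t+1}\le\max\{\zeta_t-\gamma,0\}$ otherwise.

Each time $s$ with $\zeta_s>0$ is thus an update time or follows a decrease of at least $\gamma$. If there are $k$ updates up to $t$, at most $k(1+5\gamma^{-1}\log N)$ times $s\le t$ have $\zeta_s>0$. Together with (F2), this bounds the number of irregular steps.

Finally, let $t-m$ be the last time up to $t$ at which $\zeta$ vanishes. By (F2),
$$\zeta_t\le Cp\log N\,\log(N(m+1))-\gamma m\le Cp\log^2N,$$
since the middle expression is maximized at some $m\le N^C$. ∎

## C LAST-ITERATE CONVERGENCE

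We prove Theorem 4.1. Fix $t\ge1$, and set $m=\lceil4b_t+16L_t\rceil$ and $\ell=\lfloor t/m\rfloor$. Lemma 2.2 gives $\|\pi_\Theta-\pi_*\|_{\mu_*}^2\le N^C$ for every $\Theta\in\mathcal S$, so the claim is trivial if $t<m$. Assume $t\ge m$. Then $\ell\ge t/(2m)$.

### C.1 A Time from Which a Long Regular Run Is Likely

For $0\le i<m$, let $I_i$ indicate that the block $[i\ell,(i+1)\ell)$ contains an irregular step. Put $\theta_i=\mathbb E[I_i\mid\mathcal F_{i\ell}]$. By the Azuma–Hoeffding inequality, $\sum_i(\theta_i-I_i)\le m/4$, except with probability $e^{-m/8}\le e^{-2L_t}$. On $\mathcal E$ we also have $\sum_iI_i\le b_t\le m/4$. So some block has $\theta_i\le1/2$.

Fix an outcome in both events, and let $s$ be the start of such a block. Write $\tilde\Theta=\tilde\Theta_s$, $\pi=\pi_{\tilde\Theta}$ and $V=V_{\tau(s)}$. Define
$$\mathcal B=\{\Theta\in\mathcal S:\ \|(\Theta-\Theta_*)V^{1/2}\|\le2\beta_t,\ \ J(\Theta)\ge J(\tilde\Theta)\}.$$
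This set contains $\tilde\Theta$ and $\Theta_*$. It also contains $\mathcal M_t$: the first condition holds because $V\preceq V_{\tau(t)}$, and the second holds by the monotone rule.

Keep the history up to $s$ fixed, and let $\mathbb E_s$ denote expectation over a continuation of the algorithm with fresh noise. Let $y_0=x_s,y_1,\dots$ be its states and $\mathcal G_j$ its filtration. Let $\sigma$ be its number of initial consecutive regular steps, capped at $\ell$. Then $\{\sigma>j\}\in\mathcal G_j$ and $\mathbb E_s\sigma\ge\ell/2$.

The set $\mathcal B$ is determined by the fixed history. The estimates below are deterministic statements about that history, so they hold for all $\Theta\in\mathcal B$ at once.

### C.2 Every Surviving Model Regards $\pi$ as Nearly Optimal

**Lemma C.1.** For every $\Theta\in\mathcal B$,
$$\mathbb E_s\sum_{j<\sigma}\|\pi(y_j)-\pi_\Theta(y_j)\|^2\lesssim\sqrt\ell .$$

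*Proof.* For $j<\sigma$, the agent plays $\pi(y_j)$, and $\langle y_j\rangle\le r_t$. Put $z_j=\phi(y_j,\pi(y_j))$ and $e_j=2\beta_t\|z_j\|_{V^{-1}}$. Both $\Theta z_j$ and $\tilde\Theta z_j$ lie within $e_j$ of $\Theta_*z_j$. By (F3),
$$e_j\lesssim1,\qquad\sum_{j<\sigma}e_j\le2\beta_t\sqrt{2p\ell}\lesssim\sqrt\ell .$$

Subtract $\mathcal A_{\tilde\Theta}(y_j,\pi(y_j))=0$ from $\mathcal A_\Theta(y_j,\pi(y_j))$. The costs cancel, and $J(\tilde\Theta)-J(\Theta)\le0$. Hence
$$\mathcal A_\Theta(y_j,\pi(y_j))\le\big[\bar h_\Theta(\Theta z_j)-h_\Theta(y_j)\big]-\big[\bar h_{\tilde\Theta}(\tilde\Theta z_j)-h_{\tilde\Theta}(y_j)\big].$$
Since $\|\Theta_*z_j\|\lesssim1$, Assumption 2.2 shows that replacing $\Theta z_j$ and $\tilde\Theta z_j$ by $\Theta_*z_j$ changes the right side by $\lesssim e_j$. With $D=h_\Theta-h_{\tilde\Theta}$, we get
$$\mathcal A_\Theta(y_j,\pi(y_j))\le\mathbb E_s[D(y_{j+1})\mid\mathcal G_j]-D(y_j)+(NL_t)^Ce_j .$$

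Sum over $j<\sigma$ and take expectations. The terms in $D$ telescope to $\mathbb E_s[D(y_\sigma)-D(y_0)]$. We have $|D(y)|\le2N^2\langle y\rangle^2$. If $\sigma\ge1$, then $\langle y_0\rangle\le r_t$ and $\|y_\sigma\|\lesssim1+\max_{j<\ell}\|w_{s+j}\|$, and the last quantity has second moment $\lesssim1$. So the boundary term is $\lesssim1$, and
$$\mathbb E_s\sum_{j<\sigma}\mathcal A_\Theta(y_j,\pi(y_j))\lesssim\sqrt\ell .$$
The growth condition in (1) finishes the proof. ∎

Fix $\Theta\in\mathcal B$ and let $f=\|\pi_\Theta-\pi_*\|^2$. Applying Lemma C.1 to both $\Theta$ and $\Theta_*$ gives
$$\mathbb E_s\sum_{j<\sigma}\Big(f(y_j)+\|\pi(y_j)-\pi_*(y_j)\|^2\Big)\lesssim\sqrt\ell . \tag{6}$$

### C.3 Change of Measure

Modify the continuation so that it uses $\pi_*$ from step $\sigma$ onward. This does not affect (6). Given $\mathcal G_i$, the mean of $y_{i+1}$ differs from the mean under $\pi_*$ by a vector $\Delta_i$ with
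$$\|\Delta_i\|\le N^2\|\pi(y_i)-\pi_*(y_i)\|\,\mathbf 1\{i<\sigma\}.$$

Set
$$q=\lceil L_t\rceil,\qquad G=eN^{13}q,\qquad g=\min\{1,f/G\},\qquad k=\lceil H\log(Hr_tt)\rceil .$$
We have $e^{-g}\le1-g/2$. For any two laws $\mathbb P$ and $\mathbb Q$, the Donsker–Varadhan inequality therefore gives
$$-\mathbb E_{\mathbb P}\,g\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\,e^{-g}\le\mathrm{KL}(\mathbb P\|\mathbb Q)-\tfrac12\mathbb E_{\mathbb Q}\,g .$$

Let $\mathbb P$ be the law of $(y_{j+1},\dots,y_{j+k})$ given $\mathcal G_j$, and let $\mathbb Q$ be the law of $k$ steps of $\mathsf P_*$ from $y_j$. Evaluate $g$ at the last state. On $\{j<\sigma\}$, Lemma 2.2 gives $\mathbb E_{\mathbb Q}\,g\ge\mu_*(g)-1/t$. By the chain rule for relative entropy, on this event,
$$\tfrac12\big(\mu_*(g)-1/t\big)\le\mathbb E_s\Big[g(y_{j+k})+\tfrac12\sum_{i=j}^{j+k-1}\|\Delta_i\|^2\ \Big|\ \mathcal G_j\Big].$$

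Sum over $j<\sigma$ and take expectations. Each $\Delta_i$ appears at most $k$ times. Since $g\le\min\{1,f\}$, we also have $\sum_{j<\sigma}g(y_{j+k})\le k+\sum_{j<\sigma}f(y_j)$. Hence (6) gives
$$\big(\mu_*(g)-1/t\big)\,\mathbb E_s\sigma\lesssim k\sqrt\ell .$$
Since $\mathbb E_s\sigma\ge\ell/2$ and $\ell\ge t/(2m)$, it follows that $\mu_*(g)\lesssim H\log H/\sqrt t$.

It remains to remove the truncation. Since $f\le4N^2U_*^2$, Lemma 2.2 gives $\|f\|_{L^q(\mu_*)}\le N^{13}q=G/e$. Thus $\mu_*(f\mathbf 1\{f>G\})\le Ge^{-q}\le G/t$, and
$$\mu_*(f)\le G\big(\mu_*(g)+1/t\big)\lesssim\frac{H\log H}{\sqrt t}.$$
This holds for all $\Theta\in\mathcal B\supseteq\mathcal M_t$. A union bound over $t$ proves Theorem 4.1. ∎

## D STABILIZATION AND REGRET ANALYSIS

**Proof of Theorem 4.2.** Work on the event of Appendix C. Note that $L_t\le2N+\log(t+1)$. For a large enough exponent in $T_0$, Theorem 4.1 and rigidity give
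$$\|\pi_\Theta(x)-\pi_*(x)\|\le\frac{\langle x\rangle}{8N^5}\qquad\text{for all }t\ge T_0,\ \Theta\in\mathcal M_t\text{ and }x .$$
Replacing $\pi_*$ by $\pi_\Theta$ therefore moves the next state by at most $U_*(x)/(8N^3)$. Inequality (2) for $\Theta_*$ now gives (3).

Iterating (3) along the trajectory,
$$U_*(x_t)\le e^{-(t-T_0)/(8N^2)}U_*(x_{T_0})+8N^2\big(N^2+3N\sqrt{\lambda_t}\big).$$
By Lemma 4.2, $U_*(x_{T_0})\le2NM\sqrt{L_{T_0}}$, and $\log M\le N^C$. So the right side is at most $r_t$ for $t\ge2T_0$. ∎

**Proof of Corollary 4.1.** Here $H=2N$, so Theorem 4.1 gives $\|K(\Theta)-K_*\|_F^2\lesssim t^{-1/2}$ on $\mathcal M_t$. For $t\ge N^C$, it follows that $\|K_t-K(\Theta)\|\le N^{-4}$ for every $\Theta\in\mathcal M_t$.

Every such model has $\|\Theta\|\le S+2(11+S)\le3N$. Apply Lemma A.1(a) to its optimal closed loop, with $\kappa=N$ and $E=B(K_t-K(\Theta))$. This shows that $K_t$ stabilizes $\Theta$, with a stationary covariance of norm at most $4N^2$. Lemma A.1(b) for $\Theta_*$ gives the cost bound. ∎

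**Proof of Theorem 4.3.** Take $t=T$ in the notation $\lesssim$, and write $h_s=h_{\tilde\Theta_s}$. On $\mathcal E$, optimism and (1) give
$$c(x_s,u_s)-J_*\le h_s(x_s)-\bar h_s(\tilde\Theta_s\phi_s).$$
An irregular step contributes at most $W_s^2\le M^2L_T$, and there are at most $b_T$ of them.

At a regular step, $h_{s+1}=h_s$. The right side is then at most
$$h_s(x_s)-h_{s+1}(x_{s+1})+\xi_s+(NL_T)^C\|\phi_s\|_{V_{\tau(s)}^{-1}},\qquad \xi_s=h_s(x_{s+1})-\bar h_s(\Theta_*\phi_s).$$
The regular steps form at most $b_T+1$ maximal runs. On each run, the first two terms telescope to at most $r_T^2$, and the last terms sum to $\lesssim\sqrt T$ by (F3).

Set $\xi_s=0$ at irregular steps. The $\xi_s$ are martingale differences with $|\xi_s|\lesssim1+\|w_s\|^2$, so they are conditionally sub-exponential with parameter $\lesssim1$. Bernstein's inequality gives $\sum_{s<T}\xi_s\lesssim\sqrt T$, except with probability $e^{-2L_T}$. Adding the terms and taking a union bound over $T$ completes the proof. ∎

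## E RECURRENT DESTABILIZATION

**Proof of Theorem 5.1.** In this appendix, $V_t$, $\hat\Theta_t$ and $\beta_t$ are the quantities of StabL. That is, $z_s=(x_s,u_s)$, $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$, and $\hat\Theta_t$ is the ridge estimate. The confidence set is $\{\Theta:\|(\Theta-\hat\Theta_t)V_t^{1/2}\|_F\le\beta_t\}$, where $\beta_t^2\ge n\log\det(V_t/\lambda)$. The algorithm updates when the determinant has doubled and the dwell time has elapsed. If neither model is plausible, it may choose either one.

Since $A_*$ is unstable, $K_*\ne0$. Therefore
$$J(\Theta')=\operatorname{Tr}P(0,F_*)<\operatorname{Tr}P(K_*,F_*)=J_* .$$
So $\Theta'$ is selected at every update at which it is plausible.

Fix $t_0$ after the exploration phase, and consider the event that the gain is $K_*$ at all $t\ge t_0$. It suffices to show that this event is null. On it, the state coincides with a stable Gaussian autoregression started at $x_{t_0}$, which converges geometrically to its stationary version. By the ergodic theorem and the martingale law of the iterated logarithm (Stout, 1970), almost surely on this event,
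$$Y_t:=\sum_{s=t_0}^{t-1}x_sx_s^\top=t\Sigma_*+o(t),\qquad\sum_{s=t_0}^{t-1}w_sx_s^\top=O\big(\sqrt{t\log\log t}\big).$$

Since $V_t\succeq[I;K_*]Y_t[I;K_*]^\top$, we have $[I;K_*]^\top V_t^{-1}[I;K_*]\preceq Y_t^{-1}$. The data before $t_0$ and the regularizer contribute a bounded amount to the estimation error. Hence
$$\|(\hat\Theta_t-\Theta_*)V_t^{1/2}\|_F=O\big(\sqrt{\log\log t}\big).$$
Also, $(\Theta'-\Theta_*)z_s=0$ for $s\ge t_0$, so $\|(\Theta'-\Theta_*)V_t^{1/2}\|_F$ is constant from $t_0$ onward.

On the other hand, $\beta_t^2\ge\log t-O(1)$. So $\Theta'$ is plausible for all large $t$. Since $\det V_t\to\infty$, updates never stop, and the gain $0$ is deployed after $t_0$. This contradicts the definition of the event. ∎

## F THE UNSTRUCTURED LQR

We prove Theorem 5.2. Set $J=+\infty$ on unstabilizable models. Then $J$ is the supremum of the traces of the finite-horizon Riccati matrices, so it is lower semicontinuous and $\mathcal S$ is closed. Lemmas 4.1 and 4.2 apply. On $\mathcal E$, each selected model minimizes $J$ over its whole confidence set. Fix $t\ge N^C$.

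Partition $V_s$ into state and input blocks, and define
$$X_s=V_{xx},\qquad\bar K_s=V_{ux}V_{xx}^{-1},\qquad\Lambda_s=V_{uu}-V_{ux}V_{xx}^{-1}V_{xu}.$$
Then
$$[y;v]^\top V_s[y;v]=\|y+\bar K_s^\top v\|_{X_s}^2+\|v\|^2_{\Lambda_s}. \tag{7}$$
Minimizing over $y$ shows that $\Lambda_s$ is nondecreasing in $s$.

### F.1 An Epoch with a Well-Known Closed Loop

**Lemma F.1.** On $\mathcal E$, except with probability $e^{-2L_t}$, there is an update time $\tau\le t$ such that $Z=\Lambda_\tau^{-1/2}(K_\tau-\bar K_\tau)$ satisfies
$$X_\tau\succeq\frac t{128}I,\qquad\|Z\|_F^2\le\frac{CdL_t}t,\qquad L_t\le CL_\tau .$$

*Proof.* For a unit vector $v$ and $s\ge1$, we have $\mathbb E[e^{-(v^\top x_s)^2}\mid\mathcal F_{s-1}]\le3^{-1/2}$. For an interval $\mathcal I\subset[1,t]$, it follows that $\sum_{\mathcal I}(v^\top x_s)^2\ge|\mathcal I|/4$, except with probability $e^{-|\mathcal I|/4}$.

Take a union bound over intervals and over a $1/(4r_t)$-net of the sphere, of size at most $(1+8r_t)^n$. Except with probability $e^{-2L_t}$, every interval with $|\mathcal I|\ge C\lambda_t$ on which $\|x_s\|\le r_t$ then satisfies
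$$\sum_{s\in\mathcal I}x_sx_s^\top\succeq\frac{|\mathcal I|}{16}I .$$

Split the regular steps of $[1,t/2)$ and of $[t/2,t)$ into maximal runs. Call a run *long* if its length is at least $C\lambda_t$. By Lemma 4.2, long runs cover at least $t/4$ steps in each half. The first half gives $X_s\succeq(t/64)I$ for $s\ge t/2$.

Let $\mathcal I=[s,s')$ be a long run in the second half. Put $\tau=\tau(s)$ and $K=K_\tau$, and define $Z$ as in the lemma. By (F1) and (F3),
$$V_\tau+\frac{|\mathcal I|}{16}[I;K][I;K]^\top\preceq V_{s'}\preceq2V_\tau . \tag{8}$$
Hence $X_\tau\succeq(t/128)I$, which with (4) gives $L_t\le CL_\tau$. Since $[I;K]^\top V_\tau^{-1}[I;K]=X_\tau^{-1}+Z^\top Z$, inequality (8) also gives $|\mathcal I|\|Z\|^2\le16$.

Apply the left inequality of (8) to $[y;v]$, use (7) and minimize over $y$. This yields
$$\Lambda_{s'}\succeq\Lambda_\tau+\frac{|\mathcal I|}{256}(K-\bar K_\tau)(K-\bar K_\tau)^\top .$$
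Consequently, $\log\det\Lambda_{s'}-\log\det\Lambda_\tau\ge|\mathcal I|\|Z\|_F^2/512$.

By (5), the condition $W_s\le r_s$ persists until the next update. So distinct runs in the second half lie in distinct epochs, and their increments of $\log\det\Lambda$ add up to at most $22dL_t$ by (4). The long runs have total length at least $t/4$, so one of them has $\|Z\|_F^2\le CdL_t/t$. ∎

### F.2 Comparison with Low-Rank Modifications

Fix this $\tau$. Drop the index $\tau$ from $X,\Lambda,\bar K,\hat\Theta,\tilde\Theta$ and $K$. Put $\tilde F=\tilde A+\tilde BK$ and $\tilde P=P(K,\tilde F)$. Give a model $\Theta=[A\ B]$ the coordinates
$$\Xi_1=\big(A-\hat A+(B-\hat B)\bar K\big)X^{1/2},\qquad\Xi_2=(B-\hat B)\Lambda^{1/2}.$$
By (7), $\|(\Theta-\hat\Theta)V_\tau^{1/2}\|=\|[\Xi_1\ \Xi_2]\|$. The closed loop of $\Theta$ under $K$ is
$$F_\Theta=\hat A+\hat BK+\Xi_1X^{-1/2}+\Xi_2Z . \tag{9}$$

Let $\mathcal B$ now denote the set of models with $\|[\Xi_1\ \Xi_2]\|\le3\beta_t$. It contains $\mathcal C_s$ for $\tau\le s\le t$, and hence $\Theta_*$ and $\tilde\Theta_t$. Its members have norm at most $S+4\beta_t/\sqrt{\lambda_\tau}\le C\Psi$. By (9) and Lemma F.1, every $\Theta\in\mathcal B$ satisfies
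$$\|F_\Theta-\tilde F\|_{(d)}\le4\eta,\qquad\eta:=\beta_t\big(\sqrt d\,\|X^{-1/2}\|+\|Z\|_F\big)\le C\Psi L_t\sqrt{pd/t}. \tag{10}$$
By enlarging the exponent in $t\ge N^C$, we make $\eta$ smaller than any required fixed power of $1/N$.

**Step 1: the norm of $\tilde P$.** Apply Lemma A.1(a) with $\kappa=N$. The matrix $P^\circ=P(K,F_{\Theta_*})$ is within $N^C\eta$ of $\tilde P$. Optimism gives $\operatorname{Tr}P^\circ\le J_*+N^C\eta$. Since $P^\circ\succeq P_*$, it follows that $\|P^\circ-P_*\|\le N^C\eta$. Hence $\|\tilde P\|\le2\Psi$, and from now on Lemma A.1 applies with $\kappa=\Psi^C$.

For $\Theta\in\mathcal B$, put
$$G_\Theta=RK+B^\top P(K,F_\Theta)F_\Theta,\qquad g(B)=RK+B^\top\tilde P\tilde F .$$
These matrices have $d$ rows, so (10) and Lemma A.1(a) give
$$\|G_\Theta-g(B)\|_F\le\Psi^C\eta . \tag{11}$$

**Step 2: input matrices that are plausible at time $\tau$.** Let $k=\min\{n,d\}$. Take any $\Xi_2'$ with $\|\Xi_2'\|\le\beta_\tau$, and let $\Pi$ be the orthogonal projection onto its range. Let $\Theta'=[A'\ B']$ have coordinates $\big((I-\Pi)\tilde\Xi_1,\ \Xi_2'\big)$. The two blocks have orthogonal ranges and norms at most $\beta_\tau$, so $\Theta'\in\mathcal C_\tau$. By (9),
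$$F_{\Theta'}-\tilde F=-\Pi\tilde\Xi_1X^{-1/2}+(\Xi_2'-\tilde\Xi_2)Z .$$
This matrix has rank at most $2k$, so its nuclear norm is at most $8\sqrt k\,\eta$ by (10). Optimism and Lemma A.1(a) give
$$J(K;\Theta')-J(\Theta')\le J(K;\Theta')-J(\tilde\Theta)\le\Psi^C\sqrt k\,\eta .$$
By Lemma A.1(c) and (11), $\|g(B')\|_F^2\le\Psi^C\sqrt k\,\eta$.

**Step 3: all later models.** Let $\Theta\in\mathcal B$ and $\theta=3\beta_t/\beta_\tau\le C$. Then $B=\hat B+\theta(B'-\hat B)$ for some $B'$ as in Step 2. That step also covers $\hat B$, by taking $\Xi_2'=0$. Since $g$ is affine, $\|g(B)\|_F^2\le\Psi^C\sqrt k\,\eta$. By (11) and Lemma A.1(b, c),
$$\|K(\Theta)-K\|_F^2\le\Psi^C\sqrt k\,\eta .$$

Apply this to $\tilde\Theta_t$ and to $\Theta_*$. Since $kp\le2nd$, the bound on $\eta$ in (10) gives
$$\|K_t-K_*\|_F^2\le\Psi^Cd\sqrt{n/t}\;L_t .$$
Finally, apply Lemma A.1(a) to $F_*$ with $E=B_*(K_t-K_*)$. It shows that $K_t$ stabilizes $\Theta_*$, with a stationary covariance of norm at most $4\Psi^2$. Lemma A.1(b) gives the cost bound, and a union bound over $t$ completes the proof. ∎
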